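# A Short Proof of the Convexification Theorem for State-Constrained Optimal Control

Claude

*Autonomous unpublished manuscript*

*Abstract*—**This article gives a short, self-contained proof of the convexification theorem of Lee, Deka, and Tomlin. The setting is a finite-horizon optimal control problem with a compact control set, continuous data, and dynamics that are Lipschitz in the state, uniformly in time and control. As the tolerance on the state constraint tends to zero, the optimal cost tends to that of a convexified problem whose stage cost is the Legendre–Fenchel transform of the Hamiltonian. We prove one inequality by differentiating a weighted squared tracking error under a sample-and-hold feedback, and the other by the Arzelà–Ascoli theorem. The transform enters only through its definition. The proof needs no biconjugate, control decomposition, measurable selection, weak compactness, or relaxation theorem.**

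*Index Terms*—**Convexification, extremal shift, optimal control, state constraints.**

## I. INTRODUCTION

This article concerns the main theorem of Lee, Deka, and Tomlin [1, Th. 1]. It states that a state-constrained optimal control problem (OCP), in the limit of vanishing constraint tolerance, has the same value as a convexified OCP (COCP). The COCP allows all velocities in the convex hull of the original ones, and its stage cost is the conjugate $H^*$ of the Hamiltonian. The main difficulty is to follow a COCP trajectory with ordinary controls at almost no extra cost. Table I lists what the available approaches need for this.

TABLE I
STEPS NEEDED TO APPROXIMATE A COCP TRAJECTORY AND ITS COST

| approach | identify $H^*$ with a convex envelope | represent the convexified control as a mixture | approximation argument |
|---|---|---|---|
| Lee, Deka, and Tomlin [1] | yes | yes | two nested grids, three trajectory comparisons, and a cost comparison |
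| classical relaxation [3]–[5] | yes | yes, or use Lyapunov's convexity theorem | chattering, measurable selection, and a stability estimate |
| extremal shift [8]–[10], with the cost as an extra state | yes | no | tracking estimate for the augmented system |
| this article | no | no | one inequality, (12), for both state and cost |

The proof in [1] identifies $H^*$ as a biconjugate, writes each convexified control as a convex combination of ordinary ones, and switches among these. It then handles the constraint through a cited level-set reformulation. Its approximation result [1, Th. 2] assumes Riemann integrable controls, whereas the COCP admits all measurable ones.

The theorem also belongs to classical relaxation theory. It can be derived from the Filippov–Ważewski theorem [3], [4] or from relaxed controls [5], together with a compactness theorem. See [6], [7] for versions with integral costs. Such a derivation is brief only because the cited theorems contain the approximation argument.

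The most elementary earlier way we know to follow a convexified trajectory is the extremal shift of Krasovskii and Subbotin [8], which steers toward the target at each sampling time. Proximal aiming [9] and Donchev's Euler approximations [10] are closely related. To recover the cost this way, one adds it as a state and proves that $(b,H^*(t,x,b))$ lies in the convex hull of the pairs $(-f(t,x,a),L(t,x,a))$.

The feedback used here is a form of the *regularized* extremal shift of Osipov and Kryazhimskii [11], [12], which adds a small multiple of a control cost to the steering criterion. Neely's drift-plus-penalty method [13] uses the same idea in discrete time. Our compactness step is Filippov's existence argument [14], written in terms of the Hamiltonian. None of these ideas is new. What we add is the observation that the regularized feedback can be compared with $H^*$ directly, through the inequality $p\cdot b-H\le H^*$. The convexified control and its cost then never have to be expressed through ordinary controls. We have not found this proof of the theorem in the literature.

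This article makes two contributions.

1) We prove [1, Th. 1] in full, including measurable controls and infeasible problems, from two short lemmas.
2) The proof needs only continuity of the costs and the constraint, and it shows that a finite COCP value is attained.

Section II states the problem and the assumptions. Section III contains the theorem and its proof. Section IV gives two examples, and Section V concludes.

Our notation follows [1]. An upright $\mathrm{x}$ is a trajectory, an italic $x$ is a point, and "co" is the convex hull. Trajectories are absolutely continuous, and differential equations hold almost everywhere.

## II. STATE-CONSTRAINED OCP

Fix $T>0$, $x_0\in\mathbb R^n$, and $A\subset\mathbb R^m$. Let $\mathcal A$ be the set of measurable maps $\alpha:[0,T]\to A$. A control $\alpha\in\mathcal A$ has the trajectory and cost

$$\dot{\mathrm x}(t)=f(t,\mathrm x(t),\alpha(t)),\qquad \mathrm x(0)=x_0, \tag{1}$$

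$$J(\alpha):=\int_0^T L(t,\mathrm x(t),\alpha(t))\,dt+g(\mathrm x(T)).$$

*State-constrained OCP:* With $\inf\emptyset=\infty$, find

$$\vartheta:=\lim_{\epsilon\to0+}\vartheta^\epsilon,\qquad \vartheta^\epsilon:=\inf\{J(\alpha)\mid \alpha\in\mathcal A,\ c(t,\mathrm x(t))\le\epsilon\ \text{ for all } t\in[0,T]\}. \tag{2}$$

The feasible set shrinks with $\epsilon$, so the limit exists and equals $\sup_{\epsilon>0}\vartheta^\epsilon$.

*Assumption 1 (Compactness and continuity):*

A1. $A$ is nonempty and compact.

A2. $f:[0,T]\times\mathbb R^n\times A\to\mathbb R^n$ is continuous, and there is a constant $L_f$ with $\|f(t,x,a)-f(t,y,a)\|\le L_f\|x-y\|$ for all $t,x,y,a$.

A3. $L:[0,T]\times\mathbb R^n\times A\to\mathbb R$, $g:\mathbb R^n\to\mathbb R$, and $c:[0,T]\times\mathbb R^n\to\mathbb R$ are continuous.

These conditions follow from [1, Assumption 1]. There, $f$ is continuous in $a$ and Lipschitz in $(t,x)$ for each $a$, with one constant $L_f$ understood for all $a$. This gives joint continuity. The common constant is used in [1] after its equation (32) and is displayed in the earlier version [2, eq. (6)]. Example 2 below shows that the theorem is false without it.

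## III. COCP AND ITS EQUIVALENCE TO THE OCP

The theorem is stated in Section III-A. Two lemmas are proved in Section III-B and combined in Section III-C.

### A. COCP

Define

$$B(t,x):=\{-f(t,x,a)\mid a\in A\},$$

$$H(t,x,p):=\max_{a\in A}\,[-p\cdot f(t,x,a)-L(t,x,a)], \tag{3}$$

$$H^*(t,x,b):=\sup_{p\in\mathbb R^n}\,[p\cdot b-H(t,x,p)]. \tag{4}$$

The controls of the COCP are the measurable maps $\beta$ such that

$$\dot{\mathrm x}(t)=-\beta(t),\qquad \mathrm x(0)=x_0,\qquad \beta(t)\in\mathrm{co}(B(t,\mathrm x(t))),\quad t\in[0,T]. \tag{5}$$

Their cost is

$$\bar J(\beta):=\int_0^T H^*(t,\mathrm x(t),\beta(t))\,dt+g(\mathrm x(T)).$$

*Theorem 1 (COCP [1]):* Under Assumption 1, the value

$$\bar\vartheta:=\inf\{\bar J(\beta)\mid (\mathrm x,\beta)\text{ solves (5)},\ c(t,\mathrm x(t))\le0\ \text{ for all }t\in[0,T]\} \tag{6}$$

satisfies $\vartheta=\bar\vartheta$ in $\mathbb R\cup\{\infty\}$. If this value is finite, the infimum in (6) is attained.

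### B. Optimal Control Analysis

From basic analysis we use the well-posedness of (1), Gronwall's inequality, the Arzelà–Ascoli theorem, and the fact that a Lipschitz function is the integral of its almost-everywhere derivative. From convex analysis we use only separation [15, Ths. 13.1 and 17.2]: for a nonempty compact set $S\subset\mathbb R^n$,

$$p\cdot v\le\max_{b\in S}p\cdot b\ \text{ for all }p\in\mathbb R^n\quad\Longrightarrow\quad v\in\mathrm{co}(S). \tag{7}$$

By A1 and A2, every element of $\mathrm{co}(B(t,x))$ has norm at most $\max_{s,a}\|f(s,0,a)\|+L_f\|x\|$. By Gronwall's inequality, all solutions of (1) and (5) therefore stay in one closed ball $X$. Let $M$ bound $\|f\|$ and $|L|$ on the compact set

$$Q:=[0,T]\times X\times A.$$

All these solutions are then $M$-Lipschitz, and $J$ is bounded.

The function $H$ is continuous, so $H^*$ is lower semicontinuous. Taking $p=0$ in (4) gives $H^*(t,x,b)\ge-M$ for $x\in X$. Thus $\bar J(\beta)$ is well defined in $\mathbb R\cup\{\infty\}$.

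Below, $\mathrm x_j$ denotes the solution of (1) for the control $\alpha_j$.

*Lemma 1 (From the COCP to the OCP):* Under Assumption 1, let $(\mathrm x,\beta)$ solve (5) with $\bar J(\beta)<\infty$. Then there are piecewise constant controls $\alpha_j\in\mathcal A$ such that $\mathrm x_j\to\mathrm x$ uniformly and $\limsup_j J(\alpha_j)\le\bar J(\beta)$.

*Proof:* (i) Construction of $\alpha_j$

Fix an integer $j\ge1$. For $(t,y,a)\in Q$, set

$$\lambda(t):=je^{-2L_ft},\qquad p(t,y):=\lambda(t)(y-\mathrm x(t)), \tag{8}$$

$$D(t,y,a):=H(t,\mathrm x(t),p(t,y))+p(t,y)\cdot f(t,\mathrm x(t),a)+L(t,\mathrm x(t),a). \tag{9}$$

By (3), for each $(t,y)$ some $a\in A$ gives $D(t,y,a)=0$. Take a uniform grid $0=t_0<\dots<t_K=T$ of step $\delta$. Successively for $k=0,\dots,K-1$, choose $a_k$ with $D(t_k,\mathrm x_j(t_k),a_k)=0$ and hold $\alpha_j=a_k$ until time $t_{k+1}$.

During one step, $t$ changes by at most $\delta$ and $\mathrm x_j$ by at most $M\delta$. The function $D$ does not depend on the grid and is uniformly continuous on $Q$. We can therefore fix $\delta$ so small that

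$$D(t,\mathrm x_j(t),\alpha_j(t))\le 1/j,\qquad t\in[0,T). \tag{10}$$

(ii) The estimate

The function $\ell(t):=H^*(t,\mathrm x(t),\beta(t))$ is integrable, since $\ell\ge-M$ and $\bar J(\beta)<\infty$. The function $W:=\frac{\lambda}{2}\|\mathrm x_j-\mathrm x\|^2$ is Lipschitz, and $W(0)=0$. Write $p=p(t,\mathrm x_j(t))$. For almost every $t$,

$$\begin{aligned}
\dot W&=p\cdot\big(f(t,\mathrm x_j,\alpha_j)+\beta\big)-L_f\lambda\|\mathrm x_j-\mathrm x\|^2\\
&\le p\cdot\big(f(t,\mathrm x,\alpha_j)+\beta\big) &&\text{by A2}\\
&\le p\cdot\beta-H(t,\mathrm x,p)-L(t,\mathrm x,\alpha_j)+1/j &&\text{by (10)}\\
&\le \ell-L(t,\mathrm x,\alpha_j)+1/j &&\text{by (4).}
\end{aligned} \tag{11}$$

Integration gives, for every $t\in[0,T]$,

$$W(t)+\int_0^tL(s,\mathrm x(s),\alpha_j(s))\,ds\le\int_0^t\ell(s)\,ds+\frac Tj. \tag{12}$$

(iii) State and cost

Since $L\ge-M$ on $Q$, (12) gives $W\le C:=\int_0^T|\ell|\,dt+(M+1)T$. Hence

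$$\|\mathrm x_j(t)-\mathrm x(t)\|^2\le 2Ce^{2L_fT}/j,$$

so $\mathrm x_j\to\mathrm x$ uniformly. Since $W(T)\ge0$, (12) also gives

$$\int_0^TL(t,\mathrm x(t),\alpha_j(t))\,dt+g(\mathrm x(T))\le\bar J(\beta)+T/j.$$

The left side differs from $J(\alpha_j)$ by a quantity tending to zero, because $L$ is uniformly continuous on $Q$ and $g$ is continuous. ∎

*Lemma 2 (From the OCP to the COCP):* Under Assumption 1, for every sequence $\alpha_j\in\mathcal A$ there are a solution $(\mathrm x,\beta)$ of (5) and a subsequence along which $\mathrm x_j\to\mathrm x$ uniformly and $\bar J(\beta)\le\lim_jJ(\alpha_j)$.

*Proof:* Let $\mathrm z_j(t):=\int_0^tL(s,\mathrm x_j(s),\alpha_j(s))\,ds$. Both $\mathrm x_j$ and $\mathrm z_j$ are $M$-Lipschitz with fixed initial values. Along a subsequence, they converge uniformly to $M$-Lipschitz functions $\mathrm x$ and $\mathrm z$. By (3), for all $p\in\mathbb R^n$ and $0\le t<t'\le T$,

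$$-p\cdot\big(\mathrm x_j(t')-\mathrm x_j(t)\big)-\int_t^{t'}H(s,\mathrm x_j(s),p)\,ds\le \mathrm z_j(t')-\mathrm z_j(t).$$

Since $H$ is continuous, the same inequality holds for $(\mathrm x,\mathrm z)$.

Let $t\in(0,T)$ be a point where both $\mathrm x$ and $\mathrm z$ are differentiable, and put $\beta(t):=-\dot{\mathrm x}(t)$. Dividing by $t'-t$ and letting $t'\downarrow t$ yields

$$p\cdot\beta(t)-H(t,\mathrm x(t),p)\le\dot{\mathrm z}(t)\qquad\text{for all }p\in\mathbb R^n. \tag{13}$$

By (3) and (13),

$$p\cdot\beta(t)-\max_{b\in B(t,\mathrm x(t))}p\cdot b\le 2M\qquad\text{for all }p\in\mathbb R^n.$$

The left side is positively homogeneous in $p$, so it is at most $0$. Thus $\beta(t)\in\mathrm{co}(B(t,\mathrm x(t)))$ by (7). On the remaining null set of times, put $\beta(t):=-f(t,\mathrm x(t),a)$ for one fixed $a\in A$. Then $\beta$ is measurable and $(\mathrm x,\beta)$ solves (5).

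Finally, the supremum over $p$ in (13) gives $H^*(t,\mathrm x(t),\beta(t))\le\dot{\mathrm z}(t)$ almost everywhere. Therefore

$$\bar J(\beta)\le\mathrm z(T)+g(\mathrm x(T))=\lim_jJ(\alpha_j).\qquad∎$$

### C. Proof of the Equivalence

*Proof of Theorem 1:* (i) $\vartheta\le\bar\vartheta$

We may assume $\bar\vartheta<\infty$. Let $\beta$ be feasible in (6) with finite cost, take $\alpha_j$ from Lemma 1, and fix $\epsilon>0$. Since $c$ is uniformly continuous on $[0,T]\times X$, we have $\max_tc(t,\mathrm x_j(t))\le\epsilon$ for all large $j$. Hence

$$\vartheta^\epsilon\le\limsup_jJ(\alpha_j)\le\bar J(\beta).$$

Now let $\epsilon\to0+$ and take the infimum over $\beta$.

(ii) $\bar\vartheta\le\vartheta$

We may assume $\vartheta<\infty$. Since $J$ is bounded, $\vartheta$ is then a real number. As $\vartheta^{1/j}\le\vartheta$, there are controls $\alpha_j$ with

$$\max_tc(t,\mathrm x_j(t))\le1/j,\qquad J(\alpha_j)\le\vartheta+1/j.$$

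Lemma 2 gives a solution $(\mathrm x,\beta)$ of (5) with $\bar J(\beta)\le\vartheta$. By continuity, $c(t,\mathrm x(t))\le0$ for all $t$. Thus $\bar\vartheta\le\bar J(\beta)\le\vartheta$. By (i), these are equalities, so $\beta$ is optimal. ∎

*Remark 1:* The term $H$ in (9) does not depend on $a$, so the control in Lemma 1 is

$$a_k\in\arg\min_{a\in A}\Big[\lambda(t_k)\big(\mathrm x_j(t_k)-\mathrm x(t_k)\big)\cdot f(t_k,\mathrm x(t_k),a)+L(t_k,\mathrm x(t_k),a)\Big]. \tag{14}$$

This rule samples the continuous trajectory $\mathrm x$ and never samples $\beta$ or $H^*$. For this reason, measurability of $\beta$ is enough.

## IV. EXAMPLES

The first example illustrates (14), and the second justifies our reading of the Lipschitz assumption. Neither is used in the proof.

*Example 1 (The feedback):* Let $n=1$, $x_0=0$, $A=[-1,1]$, $f=a$, $L=1-a^2$, $g=0$, and $c=|x|$. Then $H=|p|$ and $H^*=0$ on $[-1,1]$. The only feasible COCP trajectory is $\mathrm x\equiv0$, so $\bar\vartheta=0$.

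The only ordinary control that satisfies the constraint exactly is $\alpha=0$ almost everywhere, and it costs $T$. The limit in (2) is therefore essential. Rule (14) selects $a_k=-\operatorname{sign}\mathrm x_j(t_k)$, and either of $\pm1$ when $\mathrm x_j(t_k)=0$. The result is a sawtooth trajectory with cost $0$ and constraint violation $\delta$.

*Example 2 (The Lipschitz constant cannot depend freely on the control):* Let $T=1$, $A=[0,1]$, $x=(u,v)\in\mathbb R^2$, $x_0=0$, $L=0$, $g=-v$, and $c=u$. Take

$$f(t,x,a)=\Big(a,\ \frac{2ua}{u^2+a^2}\Big),$$

where the fraction is $0$ at $u=a=0$. For each $x$, this function is uniformly continuous in $a$. For each $a$, it is Lipschitz in $x$, with constant $2/a$ if $a>0$ and $0$ if $a=0$. Every control has a unique trajectory, found by two integrations.

In the COCP, $\dot u\ge0$ and $u\le0$ force $u\equiv0$, and hence $v\equiv0$. Since $H(t,0,p)=\max\{0,-p_1\}$, we have $H^*(t,0,0)=0$ and $\bar\vartheta=0$.

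In the OCP, the constant control $\epsilon\in(0,1]$ gives $u(t)=\epsilon t\le\epsilon$ and

$$v(1)=\int_0^1\frac{2t}{1+t^2}\,dt=\ln2.$$

Thus $\vartheta\le-\ln2<\bar\vartheta$.

## V. CONCLUSION

This article has proved the convexification theorem of [1] for a compact control set, continuous data, and dynamics uniformly Lipschitz in the state. Each half of the proof uses one half of the definition of $H^*$ as a supremum. Because $H^*$ is an upper bound for $p\cdot b-H$, the feedback (14) follows any COCP trajectory of finite cost with vanishing excess cost. Because $H^*$ is the least upper bound, the COCP cost of a limit of ordinary trajectories does not exceed the limit of their costs.
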